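# A Sharp Square Root Perturbation Bound and the Sample Complexity of Differential Analysis for Conservation-Law Networks under Coordinatewise Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network that obeys a conservation law, a balance equation determines the node potentials from the injected flows. Differential analysis estimates the sparse difference between two such networks on $p$ nodes from their potentials. Cheng, Rayas, Anguluri and Dasarathy state that order $p\log p$ samples suffice for a difference of bounded degree. They attribute the factor $p$ to a loose perturbation bound for the matrix square root.

We show that this factor is governed by $K$, the $\ell_\infty$ growth of the heat flow of the network. This growth can be of order $\sqrt p$, and it equals $1$ for Laplacians with white injections. We prove an element-wise Powers–Størmer inequality with $40K$ in place of $\sqrt p$, and we show by example that the order $K$ is optimal.

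We then find the minimax sample complexity for $8\le K\le\sqrt p$, assuming irrepresentability, variance bounds, a fixed number of changes, fixed small accuracy and polynomially small failure probability. It is of order $K^2\log K\log p$ for coordinatewise sub-Gaussian potentials, and $K^{4m/(2m-1)}\log p$ under $4m$ moments. In particular, order $p\log^2p$ samples can be necessary, which exceeds the stated guarantee. The lower bounds hold for well-conditioned Laplacians that differ in one edge. They use non-Gaussian injections whose known covariances differ between the two networks.

## 1 Introduction

Let $X\in\mathbb R^p$ be the flows injected at the nodes of a network, and let $Y\in\mathbb R^p$ be the node potentials. A conservation law ties them together through the *balance equation* $BY=X$. Here $B$ is positive definite, and is typically a grounded Laplacian. Given potentials from two networks $B_1$ and $B_2$, *differential network analysis* asks for the sparse matrix $\Delta^*=B_2-B_1$. Neither network is assumed sparse.

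A single incoherent network of degree $d$ can be learned from order $d^2\log p$ samples [3]. A sparse difference of precision matrices can also be learned with logarithmic dependence on $p$ [4]. For conservation laws, the estimator of [2] inserts square roots of sample covariances into the loss of [4].

Cheng et al. [1] analyze this estimator for $\Delta^*$ of degree $d$. With failure probability $p^{2-\eta}$, $\eta>2$, they state that order $pd^2\log p$ samples suffice for sub-Gaussian coordinates, and order $p^{1+\eta/m}d^2$ under $4m$ moments. Their experiments suggest $d^2\log p$. They trace the gap to their square root perturbation bound and ask for a better one.

We determine how far the dependence on $p$ can be improved. The Powers–Størmer inequality [6] gives
$$\|T-T'\|_\infty\le\sqrt p\,\|T^2-T'^2\|_\infty^{1/2}\tag{1}$$
for positive definite matrices in the element-wise norm. We show that the right factor in (1) is the heat-flow growth $K$ defined in Section 2. For inverses of grounded Laplacians, the resulting inequality depends on neither the dimension nor the condition number. We know of no earlier inequality of this kind.

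The same quantity determines the minimax sample complexity. The table assumes Assumption 1 below, a fixed number of changes, fixed small accuracy and failure probability $p^{2-\eta}$.

| | Sub-Gaussian coordinates | $4m$ moments |
|---|---|---|
| Stated as sufficient in [1] | $p\log p$ | $p^{1+\eta/m}$ |
| Exact order, no restriction on $K$ | $p\log^2p$ | $p^{1+1/(2m-1)}\log p$ |
| Exact order, $8\le K\le\sqrt p$ | $K^2\log K\log p$ | $K^{4m/(2m-1)}\log p$ |

Thus the sub-Gaussian guarantee of [1] must be weakened by a logarithm, while the exponent under polynomial tails improves to exactly $1+1/(2m-1)$.

Several ingredients are classical. We use the integral formula for fractional powers [7], the variational formula for parallel sums [8], coordinatewise clipping [9] and the primal-dual witness argument [4, 5]. Rare large vectors are the standard obstruction in covariance estimation [10], and the gap between marginal and joint tail conditions is discussed in [11]. Two-point lower bounds at high confidence are treated in [12]. The new steps are an approximate resolvent with controlled $\ell_1$ norm (Lemma 1), and networks in which a change of one edge alters the covariance only along directions spread over many nodes (Lemma 4).

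## 2 Preliminaries and Background

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_{1,\infty}$ the largest absolute row sum, and $\|\cdot\|_{op}$ the spectral norm. Vector norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.

For $a\in\{1,2\}$, the injection $X_a$ has mean zero and known covariance $\Sigma_{X_a}=M_a^2$, with $M_a\succ0$. Its law is otherwise unknown. We observe $n$ independent copies of $Y_a=B_a^{-1}X_a$, independently for the two networks. Put
$$\Psi_a=B_a^{-1},\qquad \widetilde Y_a=M_aY_a,\qquad T_a=M_a\Psi_aM_a .$$
Then $\operatorname{Cov}(\widetilde Y_a)=T_a^2$. Let $\Gamma=\frac12(\Psi_1\otimes\Psi_2+\Psi_2\otimes\Psi_1)$, viewed as an operator on matrices. It satisfies $\Gamma\Delta^*=\Psi_1-\Psi_2$.

**Definition 1.** The pair of networks has *heat-flow growth* at most $K\ge1$ if
$$\|M_a^{-1}e^{-\tau T_a^{-1}}\|_{1,\infty}\le K\qquad\text{for all }\tau\ge0,\ a\in\{1,2\}.\tag{2}$$

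For white injections, meaning $\Sigma_{X_a}=I$, the matrix in (2) is the heat kernel $e^{-\tau B_a}$. By Cauchy–Schwarz, the left side of (2) is always at most $(p\max_j(\Sigma_{X_a}^{-1})_{jj})^{1/2}$.

At the other extreme, suppose that $M_a$ is diagonal and that $B_a$ is diagonally dominant, as every grounded Laplacian is. The matrix in (2) equals $e^{-\tau M_a^{-2}B_a}M_a^{-1}$. For small $\tau$ we have $\|I-\tau M_a^{-2}B_a\|_{1,\infty}\le1$, so this exponential is a contraction for all $\tau\ge0$. The left side of (2) is then at most $\|M_a^{-1}\|_\infty$.

## 3 Tail Condition

We use the two coordinatewise classes of [1], with the moment condition in its standard form from [5].

**Definition 2.** Let $Z$ have mean zero, and put $Z_j^\circ=Z_j/\sqrt{\operatorname{Var}Z_j}$. We call $Z$ *sub-Gaussian* with parameter $\sigma$ if $\mathbb Ee^{tZ_j^\circ}\le e^{\sigma^2t^2/2}$ for all $t$ and $j$. It has a *polynomial tail* with parameters $(m,\mu)$, where $m$ is a positive integer, if $\mathbb E(Z_j^\circ)^{4m}\le\mu$ for all $j$.

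As in the theorems of [1], the condition is imposed on $\widetilde Y_1$ and $\widetilde Y_2$. It enters our results through the function
$$N(x)=\begin{cases}x^2\log(ex)&\text{(sub-Gaussian)},\\ x^{4m/(2m-1)}&\text{(polynomial tail)},\end{cases}\qquad x\ge1 .$$

## 4 Statement of Main Results

The first result is deterministic.

**Theorem 1** (Sharp square root perturbation bound).

(a) Let $T,T'\succ0$ be $p\times p$ matrices. Suppose that $\|e^{-\tau T^{-1}}\|_{1,\infty}\le K$ and $\|e^{-\tau T'^{-1}}\|_{1,\infty}\le K$ for all $\tau\ge0$. Then
$$\|T-T'\|_\infty\le40K\,\|T^2-T'^2\|_\infty^{1/2}.$$
One may take $K=1$ whenever $T^{-1}$ and $T'^{-1}$ are diagonally dominant.

(b) For every $2\le K\le\sqrt p$, there are $T\ne T'$ satisfying the hypothesis of (a), whose inverses have nonpositive off-diagonal entries, such that
$$\|T-T'\|_\infty\ge\tfrac17K\,\|T^2-T'^2\|_\infty^{1/2}.$$

The statistical results use the irrepresentability condition of [1] together with variance bounds. They place no bound on the condition numbers of $B_1$ and $B_2$.

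**Assumption 1.** The support of $\Delta^*$ lies in a symmetric set $S\subseteq[p]^2$ with at most $s$ elements, and at most $d$ in each row. For some $\alpha\in(0,1]$ and $\Lambda\ge1$,
$$\max_{e\notin S}|\Gamma_{eS}\Gamma_{SS}^{-1}|_1\le1-\alpha,\qquad\|\Gamma_{SS}^{-1}\|_{1,\infty}\le\Lambda .$$
Moreover, $\operatorname{Var}Y_{a,j}$, $\operatorname{Var}\widetilde Y_{a,j}$ and $(\Sigma_{X_a}^{-1})_{jj}$ are at most $\Lambda^2$ for all $a$ and $j$.

Fix $\eta>2$. Constants $c,C>0$ may change from line to line and depend only on $\alpha$, $\Lambda$, $\eta$ and the tail parameters.

**Theorem 2** (Lower bound). Fix a tail class with $\sigma>1$ or $\mu>(4m-1)!!$. Let $8\le K\le\sqrt p$, $0<\epsilon\le c$ and $0<\beta\le1/8$. There are two instances, sharing the same pair $(\Sigma_{X_1},\Sigma_{X_2})$, with the following properties.

(a) Each satisfies the tail condition, has heat-flow growth at most $K$, and satisfies Assumption 1 with $s=4$, $d=2$, $\alpha=1/2$ and $\Lambda=3$. In each, $B_1$ and $B_2$ have spectrum in $[0.96,1.04]$ and differ in the weight of one edge.

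(b) If an estimator has $\|\widehat\Delta-\Delta^*\|_\infty\le\epsilon$ with probability at least $1-\beta$ on both instances, then
$$n\ge c\,N(K)\,\frac{\log(1/\beta)}{\epsilon^2}.$$

The instances have $\Sigma_{X_1}=I$ and may be taken of either of two types.

- **Type A.** Each $B_a$ equals $I+L_a$ for a Laplacian $L_a$ with nonnegative weights, and $\Sigma_{X_2}-I$ has rank two.
- **Type B.** Each $B_a$ has nonpositive off-diagonal entries, and $\Sigma_{X_2}$ is diagonal with entries in $\{1,2\}$.

The thresholds on $\sigma$ and $\mu$ are the Gaussian values, so any slack in the tail condition is enough.

**Theorem 3** (Upper bound). Suppose that Assumption 1 and the tail condition hold, and that the heat-flow growth is at most $K$. Let $0<\epsilon\le1$, and let $\bar s\ge1$ satisfy $\bar s\ge\min\{s,\ d\max_a\|\Psi_a\|_{1,\infty}\}$. Suppose that
$$n\ge C\,N\!\left(K\,\frac{\bar s}{\epsilon}\log^2\frac{e\bar s}{\epsilon}\right)\log p .$$
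Then the estimator of Section 5.1, tuned using $K$, $\bar s$ and the fixed constants, satisfies the following with probability at least $1-p^{2-\eta}$:

(a) $\widehat\Delta_{S^c}=0$;

(b) $\|\widehat\Delta-\Delta^*\|_\infty\le\epsilon$.

**Corollary 1.** Fix $s\ge4$, $d\ge2$, $\alpha\le1/2$, $\Lambda\ge3$, a tail class as in Theorem 2, and a sufficiently small $\epsilon>0$. Let $p$ be large and $8\le K\le\sqrt p$. Over instances that satisfy Assumption 1 and the tail condition and have heat-flow growth at most $K$, the minimax sample size for accuracy $\epsilon$ with probability $1-p^{2-\eta}$ is $\Theta(N(K)\log p)$. With no restriction on the growth, it is $\Theta(N(\sqrt p)\log p)$.

*Proof.* Combine Theorem 2 at $\beta=p^{2-\eta}$ with Theorem 3 at $\bar s=s$. Under Assumption 1 the growth is always at most $\Lambda\sqrt p$. □

**Remark.** Theorem 1 of [1] asserts error $O(\sqrt{p\log p/n})$ at this confidence for sub-Gaussian potentials. Every model quantity entering its constants is bounded in our instances. Theorem 2 with $K=\sqrt p$ forces error of order at least $\sqrt{p\log^2p/n}$ for all large $n$. Hence no estimator satisfies that assertion uniformly. One gap in its proof is the chain of inequalities after Lemma 3 of [1], whose last step omits the exponent $1/2$ in (1).

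For networks of the form $I+L$, which is the form of $B_1$ in the synthetic experiments of [1], we recover the scaling suggested there up to logarithms of $d$.

**Corollary 2.** Let $B_a=I+L_a$ for arbitrary Laplacians $L_a$ with nonnegative weights. Assume white injections, sub-Gaussian potentials and Assumption 1. Then the conclusions of Theorem 3 hold once
$$n\ge C\,(d/\epsilon)^2\log^5(ed/\epsilon)\,\log p .$$

*Proof.* Here $K=1$ and $\|\Psi_a\|_{1,\infty}=1$, so we may take $\bar s=d$. □

## 5 Proof Outline of Main Results

Theorems 1(a) and 3 rest on a variational formula for the square root and on near-minimizers with small $\ell_1$ norm. We develop these here. Section 6 constructs the networks for Theorem 2, and the Appendix completes all three proofs.

### 5.1 The variational method

For $T\succ0$, $x\in\mathbb R^p$ and $t>0$, define
$$F_t(y)=|x-y|_2^2+t^{-2}y^\top T^2y,\qquad Q_t=\min_yF_t(y)=x^\top T^2(T^2+t^2I)^{-1}x .$$
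By the spectral theorem,
$$x^\top Tx=\frac2\pi\int_0^\infty Q_t\,dt.\tag{3}$$
For a scale $\rho>0$, partition $(0,\infty)$ into
$$I_0=(0,\rho],\qquad I_k=(2^{k-1}\rho,2^k\rho]\quad(k\ge1).\tag{4}$$

The estimator evaluates (3) on the data under an $\ell_1$ constraint. Steps 1–3 are applied to each network separately, with the index $a$ omitted and $Z=\widetilde Y$.

**Step 1.** Put $\ell=\eta\log p$. Let $A=C\sqrt{\log(en/\ell)}$ in the sub-Gaussian case and $A=(n/\ell)^{1/(4m)}$ in the polynomial case. Clip each coordinate of $Z$ to $[-A,A]$, and call the result $\bar Z$. Let $\widehat\Sigma$ be the sample average of $\bar Z\bar Z^\top$. Set
$$\delta=A\sqrt{\ell/n},\qquad\rho=K\delta,\qquad\nu=C\rho\log^2(e/\rho).$$

**Step 2.** For $t\in I_k$, define
$$\widehat F_t(y)=|x-y|_2^2+t^{-2}y^\top\widehat\Sigma y,\qquad\widehat Q_t=\min_{|y|_1\le6kK}\widehat F_t(y).$$
Put $\widehat q(x)=\frac2\pi\int_0^\infty\widehat Q_t\,dt$.

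**Step 3.** Put $\check\Psi_{ij}=\widehat q(x_+)-\widehat q(x_-)$, where $x_\pm=M^{-1}(e_i\pm e_j)/2$. Let $\widehat\Psi$ minimize $\|\cdot\|_{1,\infty}$ among positive semidefinite matrices within element-wise distance $\nu$ of $\check\Psi$.

**Step 4.** Form $\widehat\Gamma$ from $\widehat\Psi_1$ and $\widehat\Psi_2$ as in the definition of $\Gamma$. With $\lambda=C\bar s\nu$, solve the D-trace program of [2, 4], with all entries penalized:
$$\widehat\Delta\in\arg\min_\Delta\ \tfrac12\langle\Delta,\widehat\Gamma\Delta\rangle-\langle\Delta,\widehat\Psi_1-\widehat\Psi_2\rangle+\lambda\sum_{i,j}|\Delta_{ij}|.\tag{5}$$
If Step 3 or Step 4 has no solution, return $0$.

### 5.2 Supporting Results and Lemmas

The exact minimizer of $F_t$ involves the resolvent of $T^{-1}$ at the points $\pm\mathrm i/t$. A bounded heat flow controls this resolvent in $\ell_1$ only in the open left half-plane. We therefore cancel the two poles with a factor that is close to $1$ on the positive axis.

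**Lemma 1** (Near-minimizers with small $\ell_1$ norm). Suppose that $|e^{-\tau T^{-1}}x|_1\le K$ for all $\tau\ge0$. For every $t>0$ and integer $k\ge0$ there is a vector $y_t$, with residual $R_t=(I+t^{-2}T^2)y_t-x$, such that
$$|y_t|_1\le6kK,\qquad|R_t|_2\le8^{-k}|x|_2,\qquad|Ty_t|_2\le\min\{t|x|_2,\,2|Tx|_2\}.$$
Consequently $F_t(y_t)\le Q_t+64^{-k}|x|_2^2$.

*Proof.* For $k=0$, take $y_t=0$. For $k\ge1$ and $u\ge0$, put
$$z=e^{-\pi u},\qquad g(u)=\frac{z^2-z}2,\qquad\phi(u)=\frac{u^2}{1+u^2}\bigl(1-g(u)^k\bigr).$$
Then $|g|\le1/8$ and $1-g=(1+z)(1-z/2)$. Also $\int_0^\pi e^{-\tau u}\sin\tau\,d\tau=(1+z)/(1+u^2)$. Hence
$$\phi(u)=\Bigl(1+z-\int_0^\pi e^{-\tau u}\sin\tau\,d\tau\Bigr)\Bigl(1-\frac z2\Bigr)\sum_{j=0}^{k-1}g(u)^j .$$
The three factors are Laplace transforms of signed measures on $[0,\infty)$, of total variation at most $4$, $3/2$ and $k$ respectively. So $\phi$ is the Laplace transform of a signed measure $\vartheta$ of total variation at most $6k$.

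Define
$$y_t=\phi(tT^{-1})x=\int e^{-\tau tT^{-1}}x\,d\vartheta(\tau).$$
This gives the first bound. The second follows from $R_t=-g(tT^{-1})^kx$. For the third, use $|1-g^k|\le2$ and the inequality $\psi t^2/(\psi^2+t^2)\le\min\{t/2,\psi\}$ at each eigenvalue $\psi$ of $T$. Finally,
$$F_t(y_t)-Q_t=R_t^\top(I+t^{-2}T^2)^{-1}R_t\le|R_t|_2^2 .\qquad\square$$

In the next two lemmas, $n\ge\ell$, and $Z$ satisfies the tail condition and has covariance $T^2$ with diagonal entries at most $\Lambda^2$.

**Lemma 2** (Control of the noise). For every fixed $y\in\mathbb R^p$,
$$\bigl\|\,|(\widehat\Sigma-T^2)y|_\infty\bigr\|_{L^\ell}\le C\bigl(\delta|Ty|_2+\delta^2|y|_1\bigr).$$

*Proof.* The quantity $\mathbb E[Z_j^2;|Z_j|>A]$ is at most $Ce^{-A^2/C}$ in the sub-Gaussian case and $CA^{2-4m}$ in the polynomial case. By the choice of $A$, both are at most $C\delta^2$. Hence
$$\|Z_j-\bar Z_j\|_{L^2}\le C\delta,\qquad A\,\mathbb E|Z_j-\bar Z_j|\le C\delta^2 .$$
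Write
$$\bar Z_j\,y^\top\bar Z-Z_j\,y^\top Z=(\bar Z_j-Z_j)\,y^\top Z+\bar Z_j\,y^\top(\bar Z-Z).$$
It follows that the bias of each coordinate of $\widehat\Sigma y$ is at most $C(\delta|Ty|_2+\delta^2|y|_1)$.

The variable $\bar Z_j\,y^\top\bar Z$ is bounded by $b=A^2|y|_1$, and its $L^2$ norm is at most $r=A(|Ty|_2+C\delta|y|_1)$. By Bernstein's inequality in moment form, its centered sample average has $L^\ell$ norm at most
$$C\bigl(r\sqrt{\ell/n}+b\ell/n\bigr)\le C\bigl(\delta|Ty|_2+\delta^2|y|_1\bigr).$$
Taking the maximum over $j$ costs a factor $p^{1/\ell}\le e$. □

**Lemma 3** (Central Lemma). Suppose that $|x|_2\le\Lambda$, $|Tx|_2\le\Lambda$, and $|e^{-\tau T^{-1}}x|_1\le K$ for all $\tau\ge0$. If $\rho\le1$, then with probability at least $1-p^{-2\eta}$,
$$|\widehat q(x)-x^\top Tx|\le C\rho\log^2(e/\rho).$$

*Proof.* Fix $t\in I_k$ and take $y_t$ from Lemma 1. Put $b=6kK$ and $\zeta_t=|(\widehat\Sigma-T^2)y_t|_\infty$. The vector $y_t$ is feasible in Step 2, and $|\widehat F_t(y_t)-F_t(y_t)|\le b\zeta_t/t^2$. Therefore
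$$\widehat Q_t\le Q_t+\Lambda^264^{-k}+b\zeta_t/t^2 .$$

For the reverse inequality, expand $\widehat F_t$ at $y_t$ and use $\widehat\Sigma\succeq0$. Every feasible $y$ has $|y-y_t|_1\le2b$, so
$$\begin{aligned}\widehat F_t(y)&\ge\widehat F_t(y_t)+2R_t^\top(y-y_t)+|y-y_t|_2^2-4b\zeta_t/t^2\\&\ge Q_t-|R_t|_2^2-5b\zeta_t/t^2 .\end{aligned}$$
Thus the noise matters only at the deterministic vector $y_t$.

By Lemmas 1 and 2, $\|\zeta_t\|_{L^\ell}\le C(\delta\min\{t,1\}+kK\delta^2)$. Since $\rho=K\delta$,
$$\|\widehat Q_t-Q_t\|_{L^\ell}\le C\Bigl(64^{-k}+\frac{k\rho\min\{t,1\}+k^2\rho^2}{t^2}\Bigr).$$
The integral of the right side over $I_k$ is at most
$$C\rho\bigl(32^{-k}+k\min\{1,(2^k\rho)^{-1}\}+k^22^{-k}\bigr).$$
These terms sum to at most $C\rho\log^2(e/\rho)$. By (3) and Minkowski's integral inequality, the same bound holds for $\|\widehat q(x)-x^\top Tx\|_{L^\ell}$. By Markov's inequality, the error exceeds $e^2$ times this bound with probability at most $e^{-2\ell}=p^{-2\eta}$. □

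## 6 Hard Networks

Let $8\le K\le\sqrt p$, and choose an even integer $h\in[K^2/32,K^2/16]$. We use nodes $1$ and $2$ and two further disjoint sets $V_1,V_2$ of $h$ nodes each. The remaining nodes are isolated, and $B_a$ and $M_a$ act on them as the identity.

Let $v=(e_1-e_2)/\sqrt2$. For $r=1,2$, let $w_r$ be supported on $V_r$, with entries $\pm h^{-1/2}$ and equally many of each sign. Put $W=[w_1,w_2]$, $U=[v,w_1,w_2]$ and $\theta=1/100$. Adding $tvv^\top$ to a network raises the weight of the edge $\{1,2\}$ by $t/2$.

**Lemma 4.** There is an absolute constant $t_0>0$ with the following property. For each type in Theorem 2, there are fixed matrices $M_1,M_2$ and networks $B_1(t),B_2(t)$ of that type, for $0\le t\le t_0$, such that:

(i) $B_2(t)-B_1(t)=tvv^\top$;

(ii) $\|B_a(t)-I\|_{op}\le0.04$ and $0.99I\preceq M_a\preceq\sqrt2I$;

(iii) $T_a(t)^2-T_a(0)^2=WH_a(t)W^\top$, where $\|H_a(t)\|_{op}\le Ct$ with $C$ absolute.

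In both constructions, the range of $U$ is invariant under $M_a$ and $B_a(t)$. Their restrictions to this range are smooth in $t$ and do not depend on $h$. Their restrictions to its orthogonal complement do not depend on $t$. To prove (iii), it therefore suffices to keep the vectors $T_a(t)^2v$ constant.

### 6.1 Laplacians with correlated injections

*Proof of Lemma 4 for Type A.* Join every pair of the $2h+2$ nodes by an edge of weight $\theta/(2h+2)$. Add a perfect matching of weight $\theta$ between $V_1$ and $V_2$, pairing nodes at which $w_1$ and $w_2$ have the same sign. Let $L$ be the resulting Laplacian, so that $\|L\|_{op}\le3\theta$. Then
$$(I+L)v=(1+\theta)v,\qquad(I+L)W=W\Phi(0)^{-1},\qquad\Phi(0)^{-1}=\begin{pmatrix}1+2\theta&-\theta\\-\theta&1+2\theta\end{pmatrix}.$$

Take $M_1=I$ and $M_2=I+\theta(vw_1^\top+w_1v^\top)$. For a matrix $\Phi(t)=\begin{pmatrix}f_1&f_2\\f_2&f_3\end{pmatrix}$ to be chosen, put
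$$B_1(t)=I+L+W\bigl(\Phi(t)^{-1}-\Phi(0)^{-1}\bigr)W^\top,\qquad B_2(t)=B_1(t)+tvv^\top .$$
The vector $T_1(t)^2v=(1+\theta)^{-2}v$ is constant for any choice of $\Phi(t)$.

Write $\psi=(1+\theta+t)^{-1}$ and $\gamma=1+\theta^2$. In the basis $U$, the vector $M_2^{-1}T_2^2v=\Psi_2M_2^2\Psi_2M_2v$ has coordinates
$$\psi(\gamma\psi+2\theta^2f_1),\qquad\theta\bigl[f_1(2\psi+\gamma f_1)+f_2^2\bigr],\qquad\theta f_2(2\psi+\gamma f_1+f_3).$$
Set each coordinate equal to its value at $t=0$. Solve the first equation for $f_1$, the second for $f_2$, and the third for $f_3$. Since $f_2(0)>0$, this defines a smooth $\Phi(t)$ near $t=0$, which proves (iii).

The perturbation of $I+L$ in $B_1(t)$ has zero row sums, spectral norm at most $Ct$, and entries at most $Ct/h$ in absolute value. For small $t_0$, these entries are dominated by the weights $\theta/(2h+2)$. So $B_1(t)-I$ and $B_2(t)-I$ are Laplacians with nonnegative weights, and (ii) holds. □

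### 6.2 Hubs with uncorrelated injections

*Proof of Lemma 4 for Type B.* Let $P$ be the coordinate projection onto $V_2$. Take $M_1=I$ and $M_2^2=I+P$. Let $b\in\mathbb R^p$ be the entrywise absolute value of $v+w_1+w_2$. Then $U^\top b=0$ and $|b|_2^2=3$, and row $j$ of $U$ has Euclidean norm $b_j$. For a symmetric $3\times3$ matrix $\Phi$, put
$$B_1=I+U(\Phi^{-1}-I)U^\top-\theta bb^\top,\qquad B_2=B_1+tvv^\top .$$

Since $M_2v=v$, we must keep $\Psi_1^2v$ and $\Psi_2(I+P)\Psi_2v$ constant. These are six equations in the six entries of $\Phi$. At $t=0$, an invertible linear transformation turns their left sides into $\Psi_1P\Psi_1v$ and $\Psi_1(I-P)\Psi_1v$. The coordinates of these two vectors are
$$\Phi_{13}^2,\quad\Phi_{13}\Phi_{23},\quad\Phi_{13}\Phi_{33},\quad\Phi_{13}\Phi_{11}+\Phi_{12}\Phi_{23},\quad\Phi_{11}^2+\Phi_{12}^2,\quad\Phi_{12}(\Phi_{11}+\Phi_{22}).$$
Order the variables as $\Phi_{13},\Phi_{23},\Phi_{33},\Phi_{11},\Phi_{12},\Phi_{22}$. The Jacobian is then triangular, and it is nonsingular when $\Phi_{12}\Phi_{13}\ne0$. Starting from $\Phi(0)=I+10^{-3}\mathbf 1\mathbf 1^\top$, the implicit function theorem gives a smooth solution $\Phi(t)$. This proves (iii).

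For small $t_0$ we have $\|\Phi(t)^{-1}-I\|_{op}\le\theta$. Entry $(i,j)$ of $U(\Phi^{-1}-I)U^\top$ is then at most $\theta b_ib_j$. So all off-diagonal entries of $B_1$ and $B_2$ are nonpositive. Finally, $\|B_1-I\|_{op}\le3\theta$, which gives (ii). □

## 7 Discussion and Future Work

Under Assumption 1 and for a fixed number of changes, the factor $p$ disappears when the networks are diagonally dominant and the injections are uncorrelated. Our two examples show that neither property is enough alone. Type A is diagonally dominant, and Type B has uncorrelated injections and nonnegative edge weights.

Three questions remain open here.

1. Our lower bounds use non-Gaussian injections with $\Sigma_{X_1}\ne\Sigma_{X_2}$. They do not determine the sample complexity for Gaussian injections or for equal injection covariances.
2. We have not determined the optimal dependence on $s$ and $d$. Theorem 3 can replace $s$ by a constant multiple of $d$ only when the rows of $\Psi_a$ have bounded $\ell_1$ norm.
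3. The dependence on $\epsilon$ is sharp up to logarithms in the sub-Gaussian case. Under polynomial tails, the exponents of $1/\epsilon$ in our lower and upper bounds are $2$ and $4m/(2m-1)$.

## A Appendix

### A.1 Proof of Theorem 1

**Part (a).** Let $D=\|T^2-T'^2\|_\infty$, and assume $D>0$. Take $x=(e_i\pm e_j)/2$. Then $|x|_2\le1$ and $|e^{-\tau T^{-1}}x|_1\le K$ for all $\tau\ge0$. Let $F'_t$ and $Q'_t$ be the quantities of Section 5.1 for $T'$. Use the partition (4) with $\rho=15K\sqrt D$.

For $t\in I_k$, Lemma 1 applied to $T$ gives
$$Q'_t\le F'_t(y_t)\le F_t(y_t)+\frac{D|y_t|_1^2}{t^2}\le Q_t+64^{-k}+\frac{36k^2K^2D}{t^2}.$$
Integrate, using (3) and $\sum_{k\ge1}k^22^{-k}=6$:
$$x^\top(T'-T)x\le\frac2\pi\Bigl(\frac{63}{62}\rho+\frac{216K^2D}\rho\Bigr)\le20K\sqrt D .$$
The same holds with $T$ and $T'$ exchanged. The entry $(T'-T)_{ij}$ is the difference of the quadratic forms at the two choices of $x$, so its absolute value is at most $40K\sqrt D$. The statement about diagonal dominance follows from Section 2.

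**Part (b).** Let $h=\lfloor K^2\rfloor-1\ge K^2/2$, and let $w$ be the normalized indicator of the nodes $2,\dots,h+1$. For small $r>0$, let $T_r$ act in the basis $(e_1,w)$ by
$$\begin{pmatrix}1&1\\1&1+r^2\end{pmatrix}^{1/2}=\frac1{\sqrt{2+2r+r^2}}\begin{pmatrix}1+r&1\\1&1+r+r^2\end{pmatrix}.$$
Put $T=T_r$ and $T'=T_{2r}$. On the orthogonal complement of $\operatorname{span}(e_1,w)$, let both act as $\omega^{-1}I$. Here $\omega$ is a common number larger than $w^\top T^{-1}w$ and $w^\top T'^{-1}w$.

Both inverses then have nonpositive off-diagonal entries. Each row of either heat kernel has at most $h+1\le K^2$ nonzero entries and Euclidean norm at most $1$. So the hypothesis of (a) holds.

We have $\|T^2-T'^2\|_\infty=3r^2/h$ and $(T'-T)_{11}=r/\sqrt8+O(r^2)$. As $r\to0$,
$$\frac{(T'-T)_{11}}{\|T^2-T'^2\|_\infty^{1/2}}\longrightarrow\sqrt{\frac h{24}}\ge\frac K{\sqrt{48}}>\frac K7 .\qquad\square$$

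### A.2 Proof of Theorem 2

Take either family from Lemma 4, and let $S=\{1,2\}^2$.

**The structural conditions.** Lemma 4(ii) gives $\|\Psi_a-I\|_{op}\le0.05$ and $T_a^2\succeq I/2$. It also gives the variance bounds with $\Lambda=3$.

For any vectors $y,y'$, we have $\sum_{(k,l)\in S}|y_k||y'_l|\le2|y|_2|y'|_2$. Apply this to the rows of
$$\Psi_1\otimes\Psi_2-I=(\Psi_1-I)\otimes\Psi_2+I\otimes(\Psi_2-I),$$
and to the same identity with the indices exchanged. For every $e\in[p]^2$, this gives
$$|(\Gamma-I)_{eS}|_1\le2(0.05\cdot1.05+0.05)<\tfrac14 .$$
Hence $\|\Gamma_{SS}^{-1}\|_{1,\infty}\le4/3$, and $|\Gamma_{eS}\Gamma_{SS}^{-1}|_1\le1/3$ for $e\notin S$. So Assumption 1 holds.

Each row of the matrix in (2) has at most $2h+2$ nonzero entries and Euclidean norm at most $1/0.99$. The heat-flow growth is therefore at most $\sqrt{2h+2}/0.99\le K$.

**The distributions.** Put $w_3=(w_1+w_2)/\sqrt2$ and $q=1/N(K)\le1/64$. Let $c_0\in(0,1/32]$ be a constant chosen below. The matrices $w_rw_r^\top$, $r=1,2,3$, form a basis for the symmetric matrices $WHW^\top$. By Lemma 4(iii),
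$$T_a(t)^2-T_a(0)^2=c_0\sum_{r=1}^3\gamma_{a,r}(t)\,w_rw_r^\top,\qquad|\gamma_{a,r}(t)|\le Ct/c_0 .$$
Restrict $t$ so that $|\gamma_{a,r}(t)|\le1/2$.

Let $\xi_a$ take each of the values $\pm\sqrt{c_0/q}\,w_r$ with probability $q(1+\gamma_{a,r}(t))/2$, and let it be zero otherwise. Thus $\mathbb P(\xi_a\ne0)\le5q$. Independently, let
$$G_a\sim\mathcal N\Bigl(0,\ T_a(0)^2-c_0\sum_{r=1}^3w_rw_r^\top\Bigr).$$
This covariance is positive definite and does not depend on $t$.

Define $\widetilde Y_a=G_a+\xi_a$ and $X_a=B_a(t)M_a^{-1}\widetilde Y_a$. Then $\operatorname{Cov}(\widetilde Y_a)=T_a(t)^2$, and so $\operatorname{Cov}(X_a)=M_a^2$, as required.

**The tail condition.** Every coordinate satisfies
$$\xi_{a,j}^2\le\frac{c_0}{qh}\le\frac{32c_0N(K)}{K^2}.$$
In the sub-Gaussian case, this gives
$$\mathbb E\exp\bigl(\xi_{a,j}^2/(32c_0)\bigr)\le1+5q\,eK\le2 .$$
Since $\xi_{a,j}$ is symmetric, $\mathbb Ee^{u\xi_{a,j}}\le e^{Cc_0u^2}$ for all $u$, with $C$ absolute. We also have $\operatorname{Var}\widetilde Y_{a,j}\ge\max\{1/2,\operatorname{Var}G_{a,j}\}$. So $\widetilde Y_a$ is sub-Gaussian with squared parameter at most $1+4Cc_0$.

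In the polynomial case,
$$\mathbb E\xi_{a,j}^{4m}\le5(32c_0)^{2m}N(K)^{2m-1}K^{-4m}=5(32c_0)^{2m}.$$
By Minkowski's inequality, each standardized coordinate of $\widetilde Y_a$ has $L^{4m}$ norm at most the Gaussian value plus $C\sqrt{c_0}$.

In either case, the tail condition holds for a small $c_0$ that depends only on the tail parameters.

**Testing.** The two instances are $t=5\epsilon$ and $t=10\epsilon$. Both are admissible for $\epsilon\le c$, and we have shown that they satisfy part (a).

Compare the two laws of $\xi_a$. Each nonzero atom has probability at least $q/4$, and the zero atom has probability at least $1/2$. The probability of each atom differs between the two laws by at most $Cq\epsilon$. So their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $Cq\epsilon^2$.

The observation $Y_a=M_a^{-1}(G_a+\xi_a)$ arises from $\xi_a$ by the same randomization in both instances. The divergence between the laws of the full data therefore satisfies $\mathrm{KL}\le Cnq\epsilon^2$.

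The two values of $\Delta^*$ are at element-wise distance $5\epsilon/2>2\epsilon$. An estimator as in part (b) thus yields a test whose error probabilities sum to at most $2\beta$. By the Bretagnolle–Huber inequality [13, Chapter 2], this sum is at least $\frac12e^{-\mathrm{KL}}$ for every test. Since $\beta\le1/8$,
$$Cnq\epsilon^2\ge\log\frac1{4\beta}\ge\frac13\log\frac1\beta .$$
Substituting $q=1/N(K)$ proves part (b). □

### A.3 Proof of Theorem 3

By Step 1, for any $x\ge1$ the condition $n\ge CN(x)\ell$ implies $\delta\le1/x$. The sample size in the theorem therefore gives $\rho\le c\epsilon/(\bar s\log^2(e\bar s/\epsilon))$, and hence
$$\bar s\nu\le c\epsilon.\tag{6}$$
The constant $c$ in (6) can be made as small as needed by enlarging the constant in the sample size.

**Estimating $\Psi_a$.** We have $|M_a^{-1}e_j|_2^2=(\Sigma_{X_a}^{-1})_{jj}$ and $|T_aM_a^{-1}e_j|_2^2=\operatorname{Var}Y_{a,j}$. By Assumption 1 and (2), every vector $x_\pm$ in Step 3 satisfies the hypotheses of Lemma 3.

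Up to sign, there are at most $2p^2$ nonzero such vectors over the two networks. So Lemma 3 holds for all of them with probability at least $1-2p^{2-2\eta}\ge1-p^{2-\eta}$. We work on this event.

Since $(\Psi_a)_{ij}=x_+^\top T_ax_+-x_-^\top T_ax_-$, we have $\|\check\Psi_a-\Psi_a\|_\infty\le\nu$. Thus $\Psi_a$ is feasible in Step 3, and
$$\widehat\Psi_a\succeq0,\qquad\|\widehat\Psi_a-\Psi_a\|_\infty\le2\nu,\qquad\|\widehat\Psi_a\|_{1,\infty}\le\|\Psi_a\|_{1,\infty}.$$
By Cauchy–Schwarz, $\|\Psi_a\|_\infty\le\Lambda^2$. The identity $\Delta^*_S=\Gamma_{SS}^{-1}(\Psi_1-\Psi_2)_S$ then gives $\|\Delta^*\|_\infty\le2\Lambda^3$.

**The Hessian and the gradient.** For any row $y$ of $\Psi_a$ or $\widehat\Psi_a$,
$$\sum_{(k,l)\in S}|y_l|\le\min\{s|y|_\infty,\ d|y|_1\}\le C\bar s .$$
Expanding the Kronecker products, we obtain
$$\omega:=\max_e|(\widehat\Gamma-\Gamma)_{eS}|_1\le C\bar s\nu .$$
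The gradient $G=\widehat\Gamma\Delta^*-\widehat\Psi_1+\widehat\Psi_2$ therefore satisfies $\|G\|_\infty\le2\Lambda^3\omega+4\nu\le C\bar s\nu$. Choose the constant in $\lambda$ so that $\|G\|_\infty\le\alpha\lambda/8$.

By (6), we may assume $\omega\le\alpha/(8\Lambda)$. A Neumann series gives $\|\widehat\Gamma_{SS}^{-1}\|_{1,\infty}\le2\Lambda$. For $e\notin S$, put $r_e=\Gamma_{eS}\Gamma_{SS}^{-1}$. Then
$$\widehat\Gamma_{eS}\widehat\Gamma_{SS}^{-1}=r_e+\bigl[(\widehat\Gamma-\Gamma)_{eS}-r_e(\widehat\Gamma-\Gamma)_{SS}\bigr]\widehat\Gamma_{SS}^{-1}.$$
This vector has $\ell_1$ norm at most $1-\alpha+4\Lambda\omega\le1-\alpha/2$.

**The primal-dual witness.** Let $\widetilde\Delta$ minimize (5) among matrices supported on $S$. Its optimality condition gives
$$\widetilde\Delta_S-\Delta_S^*=-\widehat\Gamma_{SS}^{-1}(G_S+\lambda z_S),\qquad|z_S|_\infty\le1 .$$
By (6), $\|\widetilde\Delta-\Delta^*\|_\infty\le4\Lambda\lambda\le\epsilon$.

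At each $e\notin S$, the gradient of the smooth part of (5) at $\widetilde\Delta$ has absolute value at most
$$\|G\|_\infty+(1-\alpha/2)(\|G\|_\infty+\lambda)<\lambda .$$
Since $\widehat\Gamma\succeq0$, the program (5) is convex, so $\widetilde\Delta$ solves it. The strict inequality forces every solution to vanish off $S$, and $\widehat\Gamma_{SS}\succ0$ makes the solution unique. Hence $\widehat\Delta=\widetilde\Delta$, which proves (a) and (b). □
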